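# The Value of Surrogate Models in LLM Watermarking: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal watermark for a large language model (LLM) adapts to the model's output distribution, which the detector does not know. The algorithm DAWA of He et al. therefore gives the detector a surrogate model. We ask how much such partial knowledge is worth. Suppose the detector holds $m$ candidate distributions, such as a surrogate run on $m$ plausible prompts, and one of them is within total variation $\delta$ of the truth. Let $\rho(m,\delta)$ be the worst-case Type-II error that a distortion-free watermark must incur beyond the model-aware optimum. The known extremes are $0$ for a known model and $1/e$ for an unknown one. We prove that $\rho(1,\delta)=\delta e^{-\delta}$, and that one scheme attains this value for every $\delta$. Two exact candidates, or an unknown temperature, cost nothing, while three candidates cost exactly $1/6$. Our main theorem is a cube-root law: $\rho(m,\delta)=1/e-m^{-1/3+o(1)}$ for every fixed $\delta<1$. Finally, DAWA can lose $2\delta/(1+\delta)$, and we give a change to its detector alone that brings it within $\delta^3/2$ of the minimax value.

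## 1 Introduction

A statistical watermark couples the output of an LLM with a secret key. A detector holding the key can then recognize generated text, while any text written independently of the key is flagged with probability at most $\alpha$.

He, Liu, Wang, Mao and Bu [1] optimize the watermarking scheme and the detector together. Their optimum, whose error matches that of Huang et al. [2], draws an auxiliary variable from a clipped copy of the LLM's output distribution. A detector without the LLM or the prompt cannot reproduce this draw. Their algorithm DAWA repeats the draw with a smaller *surrogate* model, and their experiments show that this often works. Their optimality theory, however, assumes that the auxiliary variable is recovered exactly.

Existing theory describes the two extremes. A detector that knows the distribution attains the optimum [1, 2, 3]. A detector that knows nothing suffers a minimax additional Type-II error that tends to $1/e$ [2]. Between the extremes, Huang et al. [4, 5] draw the seed from an anchor model and couple it maximally with the output. The work [5] finds the best growth rate of e-values over a total variation ball. It fixes the seed distribution to be the anchor and requires every anchor probability to exceed the radius of the ball. To our knowledge, the optimal Type-II error with an imperfect surrogate was not known, nor was the cost of not knowing which of several prompts was used.

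We study both questions, optimizing over all key distributions, schemes and detectors. Our contributions are as follows.

- In Section 2, we define the minimax loss $\rho(m,\delta)$ and relate it to hitting sets of area one with a random point set.
- In Section 3, we show that **one surrogate** gives $\rho(1,\delta)=\delta e^{-\delta}$. The scheme is exactly optimal when the surrogate is correct, and it never loses more than $1/e$.
- In Section 4, we treat **several surrogates**. We show that $\rho(2,0)=0$, that $\rho(3,0)=1/6$, and that one detector is optimal for all temperatures. We then prove the main result, $\rho(m,\delta)=1/e-m^{-1/3+o(1)}$.
- In Section 5, we give a **new detector for DAWA** with loss at most $\delta/(1+\delta)$. It applies to text that DAWA has already generated.

Further related work is discussed in Appendix A.

## 2 Preliminaries and Problem Formulation

**Notations.** Let $\mathcal X$ be a finite set of texts. It may be the set $\mathcal V^T$ of token sequences, or the vocabulary $\mathcal V$ at one position. We write $(u)_+=\max\{u,0\}$, $u\wedge v=\min\{u,v\}$ and $\mathsf D_{\mathsf{TV}}(Q,S)=\sum_x(Q(x)-S(x))_+$.

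**Watermarking with a Fixed Key Distribution.** The generator and the detector share a random key whose distribution does not depend on the LLM distribution $Q$. The key determines the set $R\subseteq\mathcal X$ of texts that the detector accepts as watermarked. The worst-case Type-I error, taken over all human text distributions, is at most $\alpha\in(0,1)$ exactly when

$$\Pr(x\in R)\le\alpha\qquad\text{for all }x\in\mathcal X.\tag{1}$$

A distortion-free scheme assigns to each $Q$ a coupling of the key with a text $X\sim Q$. Its Type-II error is $\beta_1(Q)=\Pr(X\notin R)$. Since $\Pr(X=x,\ x\in R)\le Q(x)\wedge\alpha$, we have

$$\beta_1(Q)\ge\beta_1^*(Q,\alpha):=\sum_x(Q(x)-\alpha)_+ .$$

Equality is attainable when the design may depend on $Q$ [1, Theorem 1; 2]. We call $\beta_1(Q)-\beta_1^*(Q,\alpha)$ the *loss* at $Q$.

**Optimization Problem.** Following the minimax criterion of [2], for a class $\mathcal Q$ of distributions let

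$$\Delta_\alpha(\mathcal Q)=\inf\ \sup_{Q\in\mathcal Q}\big(\beta_1(Q)-\beta_1^*(Q,\alpha)\big),\tag{Opt}$$

where the infimum is over keys, distortion-free schemes and detectors satisfying (1).

**Definition 1 (Minimax loss with surrogates).** For $m\ge1$ and $\delta\in[0,1]$,

$$\rho(m,\delta)=\sup_{\mathcal X,\ \alpha,\ S_1,\dots,S_m}\Delta_\alpha\Big(\big\{Q:\ \min_{a\in[m]}\mathsf D_{\mathsf{TV}}(Q,S_a)\le\delta\big\}\Big).$$

The design may depend on the candidate distributions $S_1,\dots,S_m$. The detector is not told which of them is close to $Q$.

**A Hitting Problem.** Let $\Omega=\mathcal X\times(0,1]$, and let $\nu$ be counting measure times Lebesgue measure. The region under the graph of $Q$ is

$$U_Q=\{(x,u)\in\Omega:\ u\le Q(x)\}.$$

Then $\nu(U_Q)=1$ and $\nu(U_Q\setminus U_S)=\mathsf D_{\mathsf{TV}}(Q,S)$. Call a random finite set $\Pi\subset\Omega$ *admissible* if $\mathbb E|\Pi\cap A|\le\nu(A)$ for every measurable $A$.

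**Lemma 1 (Reduction to hitting).**

(i) Use an admissible $\Pi$ as the key, and accept $x$ when $\Pi$ meets $\{x\}\times(0,\alpha]$. Then (1) holds. For every $Q$ there is a distortion-free generator, not depending on $\alpha$, whose loss is at most $\Pr(\Pi\cap U_Q=\emptyset)$.

(ii) If $\alpha=1/r$ and $Q$ is uniform on a set $A$ of $r$ texts, every scheme has loss at least $\Pr(R\cap A=\emptyset)$.

(iii) The infimum in (Opt) is attained, and $\Delta_\alpha(\mathcal Q)$ is the supremum of $\Delta_\alpha(\mathcal Q')$ over finite $\mathcal Q'\subseteq\mathcal Q$.

The proof is in Appendix B. A single uniform point of $U_Q$ recovers the scheme of [1], with heights above $\alpha$ playing the role of its redundant symbol. A Poisson process of intensity $\nu$ misses every $U_Q$ with probability $1/e$, so $\rho(m,\delta)\le1/e$.

## 3 Jointly Optimal Design with One Surrogate

We first consider a detector that holds a single surrogate $S$.

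**Theorem 2 (Value of one surrogate).** For every $S$ there are a key and a distortion-free scheme such that, for all $Q$ and all $\alpha$, the detector of Lemma 1 satisfies

$$\beta_1(Q)\le\beta_1^*(Q,\alpha)+d\,e^{-d},\qquad d=\mathsf D_{\mathsf{TV}}(Q,S).$$

This guarantee is minimax optimal: $\rho(1,\delta)=\delta e^{-\delta}$ for every $\delta\in[0,1]$.

The proof is in Appendix C.

**Optimal Design.** The key consists of one uniform point $Z_0$ of $U_S$ and an independent Poisson process of intensity $\nu$ on $\Omega\setminus U_S$. The generator proceeds as follows.

1. If $Z_0\in U_Q$, output the text coordinate of $Z_0$.
2. Otherwise, output the text coordinate of a uniformly chosen key point in $U_Q\setminus U_S$.
3. If there is no such point, sample from $(Q-S)_+/d$.

At the token level, this takes expected time $O(|\mathcal V|)$.

**Discussion.** First, steps 1 and 3 alone are the maximal coupling used in [4, 5], which can lose $d$. Step 2 spends the Type-I budget that the surrogate leaves unused.

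Second, in the minimax sense there is no trade-off between trusting the surrogate and guarding against its failure. The design does not use $\delta$, yet it attains $\rho(1,\delta)$ at every radius, including the model-agnostic value $1/e$ at $\delta=1$.

## 4 Several Surrogates and Unknown Prompts

A surrogate model yields a distribution only after the prompt and the decoding parameters are specified. Uncertainty about them gives a family of candidates, and some families cost nothing. Call a family $(Q_t)$ with a real parameter *unimodal* if

$$Q_{t'}(x)\ge Q_t(x)\wedge Q_{t''}(x)\qquad\text{for all }x\text{ and all }t<t'<t''.$$

**Theorem 3 (Families with no loss, and the first obstruction).**

(i) Every unimodal family has $\Delta_\alpha=0$ for every $\alpha$. In particular, $\rho(2,0)=0$.

(ii) $\rho(3,0)=1/6$.

The proof is in Appendix D.

**Example 1 (Decoding parameters).** Fix a model with logits $\ell$ and a prompt. At inverse temperature $t$,

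$$\log Q_t(x_1^T)=\sum_{j=1}^T\Big(t\,\ell(x_j\mid x_1^{j-1})-\log\sum_{v\in\mathcal V}e^{t\,\ell(v\mid x_1^{j-1})}\Big).$$

This is concave in $t$, so the family is unimodal. Hence one detector attains the sequence-level optimum of [1] at all temperatures simultaneously. The same holds if the one unknown parameter is a top-$k$ or top-$p$ cutoff. As the cutoff grows, the probability of a text is first zero and then nonincreasing.

Distributions arising from different prompts need not have such structure. Our main theorem gives the rate at which an arbitrary list loses its value.

**Theorem 4 (Cube-root law).** There is an absolute constant $C$ such that, for every $\delta\in[0,1)$, every $\xi>0$ and all $m\ge m_0(\delta,\xi)$,

$$m^{-1/3-\xi}\ \le\ \frac1e-\rho(m,\delta)\ \le\ C\Big(\frac{\log m}{m}\Big)^{1/3}.$$

The proof is in Appendix E. Every list of $m$ candidates beats $1/e$ by a polynomial margin, whatever the vocabulary size, text length and level $\alpha$. The exponent is the same whether the best candidate is exact or shares only one percent of its mass with $Q$. Asymptotically, every three bits of uncertainty about the prompt halve the worst-case advantage of having a surrogate.

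**Intuition for the Exponent.** Suppose a typical point of the $m$ regions lies in a fraction $\varepsilon$ of them. There are two ways to improve on a Poisson key.

- Making key points repel each other avoids hitting a region twice. This gains about $\varepsilon$.
- After half of the key is drawn, consider the $\varepsilon m$ regions through a given point. The fraction of them still unhit fluctuates by about $(\varepsilon m)^{-1/2}$, and steering the second half toward favorable points gains this amount.

The two gains balance at $\varepsilon=m^{-1/3}$. The difficulty is to find usable fluctuations for an arbitrary list, where low-order fluctuations can cancel. The proof obtains them from products of many random signs.

**Small False Positive Rates.** The hard instances for Theorems 2–4 persist as $\alpha\to0$. Split each text into $L$ equally likely copies and use level $\alpha/L$. The set of original texts with an accepted copy then satisfies (1), so the same bounds apply.

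## 5 A Practical Token-Level Detector for DAWA

The generator of Theorem 2 evaluates the surrogate, whereas DAWA's generator does not. We now show that nearly all of the gain is available under this restriction.

**DAWA.** At one position, let $\alpha$ be the token-level false positive rate (called $\eta$ in [1]), and let $\bot$ be the redundant symbol. Clip $Q$ to the distribution

$$q(x)=Q(x)\wedge\alpha,\qquad q(\bot)=\beta_1^*(Q,\alpha),$$

and clip $S$ to $s$ in the same way. The key consists of independent standard exponentials $(E_z)_{z\in\mathcal X\cup\{\bot\}}$. The Gumbel-max sample from a distribution $p$ is $\mathrm{win}(p)=\arg\min_zE_z/p(z)$.

The generator outputs $\mathrm{win}(q)$ unless it equals $\bot$, in which case it samples proportionally to $(Q-\alpha)_+$. DAWA's detector accepts $x$ if $\mathrm{win}(s)=x$.

**Reset Detector.** Given the observed token $x$, reset its surrogate probability to $\alpha$ and rescale the others:

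$$s^x(x)=\alpha,\qquad s^x(z)=\frac{1-\alpha}{1-s(x)}\,s(z)\quad(z\ne x).$$

Accept $x$ if $\mathrm{win}(s^x)=x$.

**Proposition 5 (Reset detector).** Use DAWA's generator, and let $d=\mathsf D_{\mathsf{TV}}(Q,S)$.

(i) The reset detector accepts each fixed token with probability exactly $\alpha$, and it accepts whenever DAWA's detector does.

(ii) Its loss is at most $\min\big\{\frac d{1+d},\ \frac d\alpha\sum_{x\in\mathcal X}q(x)^2\big\}$.

(iii) If $Q$ and $S$ are uniform on sets of size $1/\alpha$, DAWA's detector has loss exactly $2d/(1+d)$.

The proof is in Appendix F. Since $1-(1+\delta)e^{-\delta}\le\delta^2/2$, we have

$$\frac\delta{1+\delta}-\rho(1,\delta)\le\frac{\delta^3}2 .$$

By (iii), DAWA's own loss can exceed the surrogate-free value $1/e$ once $\delta>1/(2e-1)\approx0.225$.

| Surrogate error $\delta$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| DAWA, on the pairs in (iii) | 0.182 | 0.333 | 0.462 | 0.667 |
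| Reset detector, bound for all pairs | 0.091 | 0.167 | 0.231 | 0.333 |
| Minimax value $\delta e^{-\delta}$ | 0.090 | 0.164 | 0.222 | 0.303 |

**Whole Sequences.** Suppose the key variables at different positions are independent. For any fixed human text, the number of accepted tokens is then exactly $\mathrm{Binomial}(T,\alpha)$. The probability of at least $j$ acceptances is thus at most $\binom Tj\alpha^j$, which is the Type-I guarantee of [1]. By (i), the Type-II error at any threshold is no larger than DAWA's.

## 6 Discussion

All results concern worst-case Type-I control, and we report no experiments. The reset detector uses the whole Type-I budget, so its advantage need not persist when thresholds are calibrated on a particular human corpus. Theorems 3 and 4 are information-theoretic and do not give efficient sequence-level samplers.

Two gaps remain. We determine $1/e-\rho(m,\delta)$ only up to a factor $m^{o(1)}$. For generators that do not see the surrogate, we place the minimax loss between $\delta e^{-\delta}$ and $\delta/(1+\delta)$ without identifying it.

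## Appendix A: Other Related Literature

Gumbel-max watermarking is due to Aaronson [6]. Sampling from the region under a graph is standard in correlated sampling, where $2\delta/(1+\delta)$ is the optimal worst-case disagreement probability [7]. Proposition 5(iii) is the familiar extremal example. The computation behind Proposition 5(ii) is the one underlying the Poisson matching lemma [8], applied to the reset distribution.

The chain of maximal couplings in Theorem 3(i) goes back to Keyfitz [9]. Makur and Singh [10] minimize the expected number of distinct values in a coupling of several distributions, and they also find an obstruction that first appears at three.

Our hitting problem is a form of randomized rounding for set cover. Ma [11] covers every element by inflating the marginals by a factor $1+\ln m$, whereas we keep the marginals and allow misses. Appendix E.2 applies to any $m$ sets of measure one. It therefore shows that a fractional cover of $m$ elements can be rounded, without increasing any marginal, so that each element is covered with probability at least $1-1/e+m^{-1/3-o(1)}$. Appendix E.1 shows that this exponent is optimal. The idea of drawing half of the variables at random and biasing the rest by the resulting fluctuations is borrowed from work on constraint satisfaction [12].

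## Appendix B: Proof of Lemma 1

(i) Admissibility gives $\Pr(x\in R)\le\nu(\{x\}\times(0,\alpha])=\alpha$.

Let $h=\Pr(\Pi\cap U_Q=\emptyset)$. When $\Pi$ meets $U_Q$, select a point $Z\in\Pi\cap U_Q$ by any measurable, possibly randomized, rule. The measure $\lambda(A)=\Pr(\Pi\cap U_Q\neq\emptyset,\ Z\in A)$ has mass $1-h$, and admissibility gives $\lambda\le\nu|_{U_Q}$. When $\Pi$ misses $U_Q$, draw $Z$ from $(\nu|_{U_Q}-\lambda)/h$.

Then $Z=(X,u)$ is uniform on $U_Q$, so $X\sim Q$. Detection fails only if $\Pi$ misses $U_Q$ or $u>\alpha$. The latter event has probability $\beta_1^*(Q,\alpha)$.

(ii) Here $\beta_1^*(Q,\alpha)=0$ and $X\in A$ almost surely.

(iii) Only the joint law of $(X,R)$ matters, so we may take $R$ as the key. The laws $\pi$ of $R$ that satisfy (1) form a compact set. Let $L_Q(\pi)$ be the least loss over couplings of $Q$ and $\pi$. Gluing with a maximal coupling of $\pi$ and $\pi'$ gives $|L_Q(\pi)-L_Q(\pi')|\le\mathsf D_{\mathsf{TV}}(\pi,\pi')$. Hence the infimum is attained for finite classes.

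Let $v$ be the supremum over finite subclasses. The closed sets $\{\pi:L_Q(\pi)\le v\}$, for $Q\in\mathcal Q$, have the finite intersection property, so they have a common point. ∎

## Appendix C: Proof of Theorem 2

**Achievability.** The key in Section 3 has intensity exactly $\nu$. It misses $U_Q$ if and only if $Z_0\in U_S\setminus U_Q$ and the Poisson process has no point in $U_Q\setminus U_S$. These events are independent, with probabilities $d$ and $e^{-d}$. Lemma 1(i) gives the stated bound. Since $de^{-d}$ increases on $[0,1]$, it follows that $\rho(1,\delta)\le\delta e^{-\delta}$.

**Converse.** Let $\delta>0$, $\alpha=1/r$ and $j=\lfloor\delta r\rfloor$. Take $\mathcal X=B\sqcup B'$ with $|B|=r$ and $|B'|=r^2$, and let $S$ be uniform on $B$. Form a random set $A$ from a uniform $(r-j)$-subset of $B$ and an independent uniform $j$-subset of $B'$. The uniform distribution on $A$ is always within $\delta$ of $S$.

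For any detector, put $u=|R\cap B|$ and $v=|R\cap B'|/r$. By (1), $\mathbb Eu\le1$ and $\mathbb Ev\le1$. Moreover,

$$\Pr(A\cap R=\emptyset\mid R)=\prod_{t=0}^{u-1}\frac{(j-t)_+}{r-t}\ \prod_{t=0}^{j-1}\Big(1-\frac{vr}{r^2-t}\Big)_+ .$$

For fixed $L$, the right side converges to $\delta^ue^{-\delta v}$ as $r\to\infty$, uniformly on $u+v\le L$. Markov's inequality gives $\Pr(u+v>L)\le2/L$. The function $\delta^ue^{-\delta v}$ is convex, and it is nonincreasing in each variable. By Jensen's inequality,

$$\Pr(A\cap R=\emptyset)\ge\delta e^{-\delta}-2/L-o(1),$$

uniformly over detectors. By Lemma 1(ii), some realization of $A$ has at least this loss. Let $r\to\infty$ and then $L\to\infty$. ∎

## Appendix D: Proof of Theorem 3

(i) By Lemma 1(iii), it suffices to treat finitely many parameters $t_1<\dots<t_n$. Write $U_i=U_{Q_{t_i}}$ and draw $Z_1$ uniformly from $U_1$. Set $Z_{i+1}=Z_i$ if $Z_i\in U_{i+1}$, and otherwise draw a new point $Z_{i+1}$ uniformly from $U_{i+1}\setminus U_i$.

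Since $\nu(U_i\setminus U_{i+1})=\nu(U_{i+1}\setminus U_i)$, induction shows that $Z_{i+1}$ is uniform on $U_{i+1}$, and that the new point at this step has intensity $\nu|_{U_{i+1}\setminus U_i}$. By unimodality, the indices of the sets containing a given point form an interval. The sets $U_1,\ U_2\setminus U_1,\dots,U_n\setminus U_{n-1}$ are therefore disjoint. Thus $\{Z_1,\dots,Z_n\}$ is admissible and meets every $U_i$, and Lemma 1(i) applies.

(ii) **Converse.** Take three texts, $\alpha=1/2$, and the three uniform distributions on pairs. A set $R$ misses at least $2-|R|$ of the pairs, and $\mathbb E|R|\le3/2$. So some pair is missed with probability at least $1/6$, and Lemma 1(ii) applies.

**Achievability.** For nonempty $K\subseteq[3]$, let $y_K$ be the measure of the cell of points that lie in $U_{S_i}$ exactly for $i\in K$. Then $\sum_{K\ni i}y_K=1$ for each $i$. It suffices to choose a random collection of sets $K$, containing each $K$ with probability $y_K$, that covers each $i$ with probability at least $5/6$. One uniform point in each chosen cell then forms the required admissible key.

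While the support of $y$ contains a partition of $[3]$, subtract the largest possible multiple of that partition's indicator. Each step shrinks the support. The remainder $y'$ satisfies $y'_{123}=0$ and $\sum_{K\ni i}y'_K=w$ for all $i$, where $1-w$ is the total weight subtracted. Consequently

$$y'_1-y'_{23}=y'_2-y'_{13}=y'_3-y'_{12}=w-(y'_{12}+y'_{13}+y'_{23}).$$

This common value is not positive, since otherwise the three singletons would form a partition in the support. In each of the three differences, one term vanishes. Hence the singletons have weight $0$ and the pairs have weight $w/2$.

Choose each subtracted partition with probability equal to its weight. With the remaining probability $w$, toss a fair coin and choose either one uniformly random pair or two distinct uniformly random pairs. In this branch each pair appears with probability $1/2$, and each index is uncovered with probability $1/6$. ∎

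## Appendix E: Proof of Theorem 4

### E.1 A hard list

Since $\rho(m,\delta)\ge\rho(m,0)$, we may take $\delta=0$. Let $r\ge3$, $\alpha=1/r$ and $|\mathcal X|=r^2$. Draw independent uniform $r$-subsets $A_1,\dots,A_m$ of $\mathcal X$. Each avoids a fixed set of size $u$ with probability

$$\psi(u)=\prod_{t=0}^{r-1}\Big(1-\frac u{r^2-t}\Big)_+ .$$

The factors are nonnegative, convex and nonincreasing on $[0,\infty)$, so $\psi$ is too. Also,

$$\psi(r)\ge\Big(1-\frac1{r-1}\Big)^r\ge\frac1e-\frac1{r-1}.$$

By Hoeffding's inequality, a fixed $R$ of size $u\ge1$ violates

$$\frac1m\,\#\{i:A_i\cap R=\emptyset\}\ge\psi(|R|)-\sqrt{\frac{|R|\log(3r^2)}{2m}}\tag{2}$$

with probability at most $(3r^2)^{-u}$. There are at most $r^{2u}$ such sets, and $\sum_{u\ge1}3^{-u}<1$. The empty set satisfies (2) trivially. We can therefore fix $A_1,\dots,A_m$ so that (2) holds for every $R$.

Let $S_i$ be uniform on $A_i$. Every detector has $\mathbb E|R|\le r$. Taking expectations in (2), and using Jensen's inequality and Lemma 1(ii), gives

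$$\rho(m,0)\ge\frac1e-\frac1{r-1}-\sqrt{\frac{r\log(3r^2)}{2m}} .$$

The choice $r=\lceil(m/\log m)^{1/3}\rceil+2$ proves the right-hand inequality of the theorem.

### E.2 A good key for every list

Put $\theta=1-\delta$, $\varepsilon=m^{-1/3}$ and $W_a=U_{S_a}$. Fix an odd integer $k\ge5$ with $2/k<\xi$.

By Lemma 1(iii), it suffices to treat finitely many distributions $Q_1,\dots,Q_n$ from the class. Write $U_i=U_{Q_i}$, and choose $a(i)\in[m]$ with $\nu(U_i\cap W_{a(i)})\ge\theta$.

Mixtures of admissible keys are admissible, so the attainable vectors of miss probabilities form a convex subset of $[0,1]^n$. By the minimax theorem and Lemma 1(i), it is enough to prove the following.

**Claim.** There are $c>0$ and $m_0$, depending only on $(k,\theta)$, such that for $m\ge m_0$ and every probability vector $\mu$ on $[n]$, some admissible $\Pi$ satisfies

$$\sum_i\mu_i\Pr(\Pi\cap U_i=\emptyset)\le e^{-1}-c\,\varepsilon\, m^{-2/k}.$$

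We discard the indices with $\mu_i=0$.

**Step 1: Two rounds.** Let $\Pi_1$ be a Poisson process of intensity $\nu/2$, and let $I_i=\mathbf 1\{\Pi_1\cap U_i=\emptyset\}$. Let $g$ be a bounded random function on $\Omega$, possibly dependent on $\Pi_1$, with

$$g\ge-1,\qquad\mathbb Eg(z)=0\ \text{ for all }z.\tag{3}$$

Given $(\Pi_1,g)$, draw a Poisson process $\Pi_2$ of intensity $(1+g)\nu/2$. Then $\Pi=\Pi_1\cup\Pi_2$ is admissible.

Put $Y_i=\int_{U_i}g\,d\nu\ge-1$. The key misses $U_i$ with probability $e^{-1/2}\,\mathbb E[I_ie^{-Y_i/2}]$. We have $\mathbb EI_i=e^{-1/2}$, and $e^{-u}\le1-u+u^2$ for $u\ge-1/2$. Therefore

$$\sum_i\mu_i\Pr(\Pi\cap U_i=\emptyset)\le\frac1e-\frac{\Gamma(g)}{4\sqrt e},\qquad\Gamma(g):=\sum_i\mu_i\,\mathbb E\big[2I_iY_i-Y_i^2\big].$$

It remains to find $g$ satisfying (3) with $\Gamma(g)$ at least of order $\varepsilon m^{-2/k}$.

**Step 2: Repulsion.** Let $M:\Omega^2\to[0,1]$ be a symmetric positive semidefinite kernel with $\int M(z,y)\,d\nu(y)\le1/2$ for all $z$. We also write $M$ for its integral operator on $L^2(\nu)$. Define

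$$1+g(z)=\exp\Big(\frac12\int M(z,y)\,d\nu(y)\Big)\prod_{y\in\Pi_1}\big(1-M(z,y)\big).$$

For $0\le h\le1$, the Poisson process satisfies $\mathbb E\prod_{y\in\Pi_1}(1-h(y))=\exp(-\frac12\int h\,d\nu)$. This gives (3), and also

$$\mathbb E[I_ig(z)]=e^{-1/2}\big(e^{(M\mathbf 1_{U_i})(z)/2}-1\big)\ge\frac{(M\mathbf 1_{U_i})(z)}{2\sqrt e},$$

$$\mathbb E[g(z)g(z')]=\exp\Big(\frac12\int M(z,y)M(z',y)\,d\nu(y)\Big)-1\le\int M(z,y)M(z',y)\,d\nu(y).$$

The last inequality holds because the integral lies in $[0,1/2]$. By Schur's test, $M$ has operator norm at most $1/2$. As $M$ is positive semidefinite,

$$\mathbb EY_i^2\le\|M\mathbf 1_{U_i}\|^2\le\tfrac12\langle\mathbf 1_{U_i},M\mathbf 1_{U_i}\rangle .$$

Since $e^{-1/2}-\frac12>\frac1{10}$, we obtain

$$\Gamma(g)\ge\frac1{10}\sum_i\mu_i\langle\mathbf 1_{U_i},M\mathbf 1_{U_i}\rangle.\tag{4}$$

**Step 3: Large overlaps.** Let $H=\{z:\sum_i\mu_i\mathbf 1_{U_i}(z)>\varepsilon\}$, so that $\nu(H)\le1/\varepsilon$. Put $V_i=U_i\setminus H$ and

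$$G_{ij}=\nu(V_i\cap V_j)=\nu(V_i\cap U_j).$$

By construction,

$$\sum_i\mu_i\mathbf 1_{V_i}(z)\le\varepsilon\qquad\text{for all }z.\tag{5}$$

Two cases follow directly from (4).

- If $\sum_i\mu_i\nu(U_i\cap H)\ge\theta/4$, take $M(z,y)=\frac\varepsilon2\mathbf 1_H(z)\mathbf 1_H(y)$. Jensen's inequality gives $\Gamma(g)\ge\varepsilon\theta^2/320$.
- If $\sum_{i,j}\mu_i\mu_jG_{ij}^2\ge\varepsilon^2$, take $M(z,y)=\frac1{2\varepsilon}\sum_j\mu_j\mathbf 1_{V_j}(z)\mathbf 1_{V_j}(y)$. By (5), its entries and row integrals are at most $1/2$. We get $\Gamma(g)\ge\varepsilon/20$.

From now on we may assume

$$\sum_i\mu_i\nu(U_i\cap H)<\theta/4,\qquad\sum_{i,j}\mu_i\mu_jG_{ij}^2<\varepsilon^2.\tag{6}$$

**Step 4: Random groups.** Let $\Pi_0$ be a Poisson process of intensity $\nu$. Call $i$ *active* if $\Pi_0\cap(U_i\cup W_{a(i)})$ consists of exactly $k$ points, all lying in $V_i\cap W_{a(i)}$.

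By (6) and Markov's inequality, the indices with $\nu(V_i\cap W_{a(i)})\ge\theta/2$ have $\mu$-mass at least $1/2$. Each of them is active with probability at least $e^{-2}(\theta/2)^k/k!$. The expected $\mu$-mass of active indices is therefore at least

$$p:=\frac{e^{-2}(\theta/2)^k}{2\,k!}.$$

For a $k$-point set $C\subseteq\Pi_0$, let $\mathcal I_C$ be the group of active $i$ with $\Pi_0\cap U_i=C$, and let $\mu_C$ be its mass. Sums over $C$ below range over nonempty groups. There are **at most $m$** of these, because $i\in\mathcal I_C$ implies $C=\Pi_0\cap W_{a(i)}$. Define

$$\Lambda=\sum_C\mu_C^{-1/2}\sum_{i,j\in\mathcal I_C}\mu_i\mu_jG_{ij},\qquad\tau=\Big(\frac{p^2}{16m}\Big)^{1/k}.$$

We show that

$$\mathbb E\Lambda\ge\tfrac12\,\tau\,p^{3/2}m^{-1/2}.\tag{7}$$

Let $B_C$ be the sum of $\mu_i\mu_j$ over ordered pairs $i,j\in\mathcal I_C$ with $G_{ij}<\tau$. Since $B_C\le\mu_C^2$,

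$$\Lambda\ge\tau\sum_C\mu_C^{-1/2}(\mu_C^2-B_C)\ge\tau\sum_C\big(\mu_C^{3/2}-B_C^{3/4}\big).$$

If $i$ and $j$ share a group, then $V_i\cap V_j$ contains $k$ points of $\Pi_0$. This has probability at most $G_{ij}^k$, so $\mathbb E\sum_CB_C\le\tau^k$. Hölder's inequality over at most $m$ groups, followed by Jensen's inequality, gives

$$\mathbb E\sum_C\mu_C^{3/2}\ge m^{-1/2}p^{3/2},\qquad\mathbb E\sum_CB_C^{3/4}\le m^{1/4}\tau^{3k/4}=\tfrac18m^{-1/2}p^{3/2}.$$

This proves (7).

**Step 5: Steering the second round.** Give the points $y\in\Pi_0$ independent uniform signs $\sigma_y$, and realize $\Pi_1$ as the set of points with sign $-1$. Write $\mathbb E_\sigma$ for expectation given $\Pi_0$. The products $\chi_C=\prod_{y\in C}\sigma_y$ are orthonormal under $\mathbb E_\sigma$.

Set $b=2^{-k-1}p^{3/2}\tau$, and define

$$f(z)=\frac b{\sqrt\varepsilon}\sum_C\frac{\chi_C}{\sqrt{\mu_C}}\sum_{i\in\mathcal I_C}\mu_i\mathbf 1_{V_i}(z),\qquad F_j=\int_{U_j}f\,d\nu .$$

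Orthonormality and the Cauchy–Schwarz inequality within each group, together with (5) and (6), give

$$\mathbb E_\sigma f(z)^2\le\frac{b^2}\varepsilon\sum_i\mu_i\mathbf 1_{V_i}(z)\le b^2,\tag{8}$$

$$\sum_j\mu_j\mathbb E_\sigma F_j^2\le\frac{b^2}\varepsilon\sum_{i,j}\mu_i\mu_jG_{ij}^2\le b^2\varepsilon.\tag{9}$$

Next, $I_j=\prod_{y\in\Pi_0\cap U_j}(1+\sigma_y)/2$. Thus $\mathbb E_\sigma[I_j\chi_C]$ is always nonnegative, and it equals $2^{-k}$ when $j\in\mathcal I_C$. Keeping only these terms, and using (7) and $(\varepsilon m)^{-1/2}=\varepsilon$, we get

$$\sum_j\mu_j\mathbb E[I_jF_j]\ge\frac{2^{-k}b}{\sqrt\varepsilon}\,\mathbb E\Lambda\ge b^2\varepsilon .$$

Together with (9), this gives $\Gamma(f)\ge b^2\varepsilon$.

**Step 6: Truncation.** The function $f$ may fall below $-1$, so let $g$ be $f$ clipped to $[-1,1]$. Since $k$ is odd, reversing all signs negates $g$. Hence $g$ satisfies (3).

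Bonami's inequality [13, Theorem 9.21] states that a polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$. Apply it given $\Pi_0$, with $r=2k$. Using $|f-g|\le|f|^k$, (8) and $b^k\le1/m$, we get

$$\big(\mathbb E|f(z)-g(z)|^2\big)^{1/2}\le(2k)^{k^2/2}b^k\le\frac{(2k)^{k^2/2}}m=:\kappa .$$

Since $\nu(U_j)=1$, Minkowski's inequality gives $\|Y_j-F_j\|_2\le\kappa$ and $\|F_j\|_2\le b\le1$. Also $|Y_j|\le1$. Therefore

$$\Gamma(g)\ge\Gamma(f)-4\kappa\ge b^2\varepsilon-4\kappa .$$

Here $b^2\varepsilon$ equals $m^{-1/3-2/k}$ times a positive constant depending only on $(k,\theta)$, while $\kappa=O_k(1/m)$. Since $1/3+2/k<1$, we have $\Gamma(g)\ge b^2\varepsilon/2$ for all large $m$. This proves the Claim. As $2/k<\xi$, the left-hand inequality of the theorem follows. ∎

## Appendix F: Proof of Proposition 5

(i) The sample $\mathrm{win}(s^x)$ has law $s^x$, and $s^x(x)=\alpha$. Since $s(x)\le\alpha$, we have $s^x(x)\ge s(x)$ and $s^x(z)\le s(z)$ for $z\ne x$. So $\mathrm{win}(s)=x$ implies $\mathrm{win}(s^x)=x$.

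(ii) The maps $u\mapsto u\wedge\alpha$ and $u\mapsto(u-\alpha)_+$ are nondecreasing and sum to the identity. Hence $\|q-s\|_1\le\|Q-S\|_1$, that is, $\mathsf D_{\mathsf{TV}}(q,s)\le d$.

Fix $x\in\mathcal X$ with $q(x)>0$, and put $t_x=q(x)/\alpha\le1$. Conditioning on $E_x$ gives

$$\Pr\big(\mathrm{win}(q)=\mathrm{win}(s^x)=x\big)=\Big(1+\sum_{z\ne x}\max\Big\{\frac{q(z)}{q(x)},\frac{s^x(z)}\alpha\Big\}\Big)^{-1}=\frac{q(x)}{1+\sum_{z\ne x}(t_xs^x(z)-q(z))_+}.$$

Since $(t_xs^x(z)-q(z))_+\le t_x(s(z)-q(z))_+$, this probability is at least $q(x)/(1+t_xd)$. These events are disjoint for different $x$, and each implies detection. As $\sum_{x\in\mathcal X}q(x)=1-\beta_1^*(Q,\alpha)$, the loss is at most

$$\sum_{x\in\mathcal X}q(x)\,\frac{t_xd}{1+t_xd}.$$

Each fraction is at most $d/(1+d)$ and at most $t_xd$, which gives both bounds.

(iii) Let $A$ and $B$ be the supports of $Q$ and $S$. The redundant symbol has no mass. DAWA's detector accepts exactly when the smallest $E_z$ over $A\cup B$ is attained in $A\cap B$. This has probability $|A\cap B|/|A\cup B|=(1-d)/(1+d)$, while $\beta_1^*(Q,\alpha)=0$. ∎
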